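\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for Zeroth-Order Methods\\
with Decision-Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the one-point zeroth-order method of Hikima and Takeda for nonconvex
problems with decision-dependent distributions. The method lowers the variance of
its gradient estimator by subtracting a weighted average of losses over a window of
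past samples. Its convergence theorem asserts that $O(d^{5/2}\eps^{-4})$ iterations
and $O(d^{9/2}\eps^{-6})$ samples yield an $\eps$-stationary point. We give a short,
self-contained proof for the same algorithm, assumptions and parameters. The proof
uses no smoothed objective, and it needs only that the weights are nonnegative and
sum to one. The theorem for their two-point method follows in a few lines.
Our proof covers every window size, with a constant quadratic in that size. The
original argument gives a constant independent of the window, but it relies on an
incorrect inequality. We show by a counterexample that no such constant exists.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\[
{\rm (P)}\quad \min_{\bx\in\R^d}\quad F(\bx):=\E_{\bxi\sim D(\bx)}[f(\bx,\bxi)],
\]
in which $F$ need not be convex and $D(\bx)$ can be accessed only by deploying the
decision $\bx$ and observing samples. Problems of this form arise in performative
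prediction \citep{perdomo} and in pricing \citep{ray}.

Early one-point methods for (P) have guarantees that depend on
$\sup_{\bx,\bxi}|f(\bx,\bxi)|$ \citep{ray,liuwai}. \citet{HT} removed this
dependence by using a mini-batch version of the estimator
\[
\frac{1}{\mu_k}\bigl(f(\bx_k+\mu_k\bu_k,\bxi_k)-c_k\bigr)\bu_k,\qquad
\bu_k\sim\mathcal N(0,I_d),\quad \bxi_k\sim D(\bx_k+\mu_k\bu_k).
\]
Here $c_k$ is an estimate of $F(\bx_k)$ built from the samples of the last
$s_{\max}$ iterations. Their main result, Theorem~1 of their paper, gives iteration
complexity $O(d^{5/2}\eps^{-4})$ and sample complexity $O(d^{9/2}\eps^{-6})$.

The existing proof has two drawbacks. First, it is long. It passes through five
lemmas and eight quoted technical results. It follows a changing family of Gaussian
smoothings of $F$, derives the optimality of the weights in $c_k$ from the KKT
conditions, solves a recursion for the error of $c_k$, and converts the outcome
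back to $F$. Second, its bound on the error of $c_k$ \citep[Lemma~4]{HT} does not
hold; see Section~\ref{sec:window}.

In this paper, we replace that argument by three short lemmas. The main observation
is that the error of a mini-batch loss is a Lipschitz function of $\bx$ for every
realization of the batch, and that it is small at the point where the batch was
drawn. The error of $c_k$ is therefore controlled by the lengths of the recent
steps, whatever the weights are. Averaging over the iterations bounds the mean
squared norm of the estimator by a known quantity plus half of itself. The standard
descent inequality for $F$ then finishes the proof.

The paper makes two contributions.
\begin{itemize}
\item We give a short proof of the convergence theorems for the one-point and
two-point methods (Theorems~\ref{thm:one} and~\ref{thm:two}). The complete proof of
the main theorem is Appendices~\ref{app:facts}--\ref{app:one}. Its constant contains
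the factor $s_{\max}^2$.
\item We show that the main theorem is false if its constant is required to be
independent of $s_{\max}$ (Theorem~\ref{thm:counter}). Thus the window size, like
the initial point, must be allowed to enter the constant. The convergence proofs do
not use this result.
\end{itemize}

\paragraph{Notation.}
Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, and $\mathcal N(0,I_d)$
is the standard Gaussian law on $\R^d$. We write $\E_k$ for the expectation
conditional on everything drawn before iteration $k$. We abbreviate $s:=s_{\max}$
and $N:=T+1$, where $T$ is the index of the last iteration.

\section{Related Work}
\subsection{Zeroth-order Methods}
Gaussian estimators for nonconvex problems were analyzed by \citet{ghadimi} and
\citet{nesterov}. The tools that we use are known. Lemma~\ref{lem:descent} is the
usual descent bound for biased stochastic gradients; see, for example,
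\citet{ajalloeian}. The bias bound in Lemma~\ref{lem:moments} can be found in
\citet{berahas}.

The closest precedent for Lemma~\ref{lem:window} is the analysis of residual
feedback by \citet{zhang}. They subtract the previous observed value and bound the
second moment of the estimator in terms of the preceding second moment.
\citet[Lemma~6]{HT} aim at a similar one-step contraction. We apply this
self-bounding idea to a whole window, with weights that may depend arbitrarily on
the past samples. Other algorithms that reuse several past queries are studied by
\citet{xiao} and \citet{qiu}.

\subsection{Other Methods for Problems with Decision-dependent Distributions}
\paragraph{One-point methods.}
\citet{liu2026} combine residual feedback with an online-to-nonconvex conversion
and reach sample complexity $O(d^2\eps^{-6})$. Their Lemma~3.2 is a one-step
counterpart of our second-moment estimate. Their algorithm bounds the step lengths
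by a projection, which is absent from the method considered here.

\paragraph{Two-point and multi-point methods.}
The order $O(d^2\eps^{-6})$ is also attained by averaging over many directions
\citep{HT2}, by momentum \citep{lian}, and by tracking the unknown part of the
gradient \citep{chayti}. In particular, \citet{HT2} already apply the descent
inequality to $F$ itself, as we do.

These results concern other algorithms. We are not aware of another proof of
\citet[Theorem~1]{HT}, or of an earlier discussion of its dependence on the window.

\section{Preliminaries}
\subsection{Problem Definition}
We study (P) with $F^*:=\inf F>-\infty$, which the original proof also requires, and
put $\Delta:=F(\bx_0)-F^*$. Both methods perform the updates
\begin{equation}\label{eq:update}
\bx_{k+1}=\bx_k-\beta\bg_k,\qquad \mu_{k+1}=\max(\gamma\mu_k,\mu_{\min}),
\qquad k=0,\dots,T,
\end{equation}
where $\beta>0$, $\gamma\in(0,1)$ and $0<\mu_{\min}\le\mu_0$. Hence
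$\mu_{\min}\le\mu_k\le\mu_0$ for all $k$. The estimator $\bg_k$ uses a fresh
direction $\bu_k\sim\mathcal N(0,I_d)$ and batches of prescribed size $m_k$. Given
the past and $\bu_k$, the samples are independent. The output $\hat\bx$ is drawn
uniformly from $\bx_0,\dots,\bx_T$, and the goal is
$\E\|\nabla F(\hat\bx)\|^2\le\eps^2$.

\subsection{Assumptions}
The assumptions are those of \citet{HT}.
\begin{assumption}\label{as:var}
$\E_{\bxi\sim D(\bx)}[(f(\bx,\bxi)-F(\bx))^2]\le\sigma^2$ for all $\bx$.
\end{assumption}
\begin{assumption}\label{as:wass}
The Wasserstein-1 distance between $D(\bx)$ and $D(\bx')$ is at most
$\alpha\|\bx-\bx'\|$ for all $\bx,\bx'$.
\end{assumption}
\begin{assumption}\label{as:lip}
The loss $f$ has Lipschitz constant $L_{\bx}$ in $\bx$ and $L_{\bxi}$ in $\bxi$.
\end{assumption}
\begin{assumption}\label{as:smooth}
$F$ is differentiable and $\nabla F$ is $H_F$-Lipschitz.
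\end{assumption}
We will use the quantities
\[
L:=L_{\bx}+\alpha L_{\bxi},\qquad m:=\min_k m_k,\qquad
v:=\frac{\sigma^2}{m}+4L^2\mu_0^2d,\qquad
V:=\frac1N\sum_{k=0}^T\E\|\bg_k\|^2 .
\]

\subsection{Descent Inequality}
The first lemma reduces the analysis to bounds on the bias and on $V$.
\begin{lemma}\label{lem:descent}
Let Assumption~\ref{as:smooth} hold. If $V<\infty$ and
$\|\E_k\bg_k-\nabla F(\bx_k)\|\le B$ for all $k$, then
\[
\E\|\nabla F(\hat\bx)\|^2\le\frac{2\Delta}{\beta N}+H_F\beta V+B^2 .
\]
\end{lemma}

\section{Method with One-point Gradient Estimator}
\subsection{One-point Gradient Estimator}
At iteration $k$, the method deploys $\by_k:=\bx_k+\mu_k\bu_k$, draws
$\bxi_k^1,\dots,\bxi_k^{m_k}$ from $D(\by_k)$, and forms
\begin{equation}\label{eq:g}
f_k(\bx):=\frac1{m_k}\sum_{j=1}^{m_k}f(\bx,\bxi_k^j),\qquad
\bg_k:=\frac{f_k(\by_k)-c_k}{\mu_k}\,\bu_k .
\end{equation}
The number $c_k$ is fixed before $\bu_k$ is drawn. Its error
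$\delta_k:=F(\bx_k)-c_k$ enters the second moment of $\bg_k$ but not the bias.
\begin{lemma}\label{lem:moments}
Under Assumptions~\ref{as:var}--\ref{as:smooth},
\[
\|\E_k\bg_k-\nabla F(\bx_k)\|\le H_F\mu_0\sqrt d,\qquad
\E_k\|\bg_k\|^2\le\frac{3d}{\mu_{\min}^2}\,(v+\delta_k^2).
\]
\end{lemma}

\subsection{Variance Reduction Parameter $c$}
The value $c_0$ is an input. For $k\ge1$, the recent batches are evaluated at the
current iterate and averaged:
\begin{equation}\label{eq:c}
c_k:=\sum_{i\in I_k}a_{k,i}f_i(\bx_k),\qquad I_k:=\{\max(0,k-s),\dots,k-1\}.
\end{equation}
\citet{HT} choose, for a parameter $M\ge0$,
\begin{equation}\label{eq:a}
a_{k,i}:=\frac{w_{k,i}}{\sum_{j\in I_k}w_{k,j}},\qquad
w_{k,i}:=\Bigl(M\|\bx_k-\by_i\|^2+\frac1{m_i}\Bigr)^{-1}.
\end{equation}
The next lemma does not rely on this choice.
\begin{lemma}\label{lem:window}
Let Assumptions~\ref{as:var}--\ref{as:smooth} hold. Let $c_k$ be given by
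\eqref{eq:c}, with any nonnegative weights that sum to one and are determined before
iteration $k$. If $9Ls\sqrt d\,\beta\le\mu_{\min}$, then
\[
V\le\frac{6d}{\mu_{\min}^2}\Bigl(4sv+\frac{\delta_0^2}{N}\Bigr).
\]
\end{lemma}

\subsection{Method and Theoretical Results}
Algorithm~\ref{alg:one} restates the method in our notation.

\begin{algorithm}[ht]
\caption{One-point method of \citet{HT}}\label{alg:one}
\begin{algorithmic}[1]
\Require $\bx_0$, $c_0$, $\mu_0$, $\mu_{\min}$, $\gamma$, $\beta$, $s_{\max}$, $M$,
$T$, $\{m_k\}_{k=0}^T$.
\For{$k=0,\dots,T$}
\State Draw $\bu_k\sim\mathcal N(0,I_d)$ and $m_k$ samples from $D(\bx_k+\mu_k\bu_k)$.
\State Compute $\bg_k$ by \eqref{eq:g}, and $\bx_{k+1}$ and $\mu_{k+1}$ by \eqref{eq:update}.
\State Compute $c_{k+1}$ by \eqref{eq:c} and \eqref{eq:a}.
\EndFor
\end{algorithmic}
\end{algorithm}

Substituting Lemmas~\ref{lem:moments} and~\ref{lem:window} into
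Lemma~\ref{lem:descent} gives the main theorem.

\begin{theorem}[cf.\ {\citealp[Theorem~1]{HT}}]\label{thm:one}
Let Assumptions~\ref{as:var}--\ref{as:smooth} hold and let $\eps\in(0,1]$. Run
Algorithm~\ref{alg:one} with $m_k=\Theta(\eps^{-2}d^2)$ for all $k$, with
$\mu_{\min}\le\mu_0$ both of order $\Theta(\eps d^{-3/2})$, with any $M\ge0$ (in
particular $M=L_{\bxi}^2\alpha^2/\sigma^2$), and with
\begin{equation}\label{eq:beta}
\beta:=\min\Bigl(\frac1{12(d+4)H_F},\ \frac1{N^{1/2}d^{3/4}},\
\frac{\mu_{\min}}{2L_{\bxi}\alpha\sqrt{6d}}\Bigr).
\end{equation}
For all $\bx_0\in\R^d$, $c_0\in\R$, $s_{\max}\ge1$ and $\gamma\in(0,1)$,
\begin{equation}\label{eq:main}
\E\|\nabla F(\hat\bx)\|^2\le\frac{\eps^2}{2}+H_F^2\mu_0^2d
\qquad\text{whenever}\qquad N\ge Cs_{\max}^2d^{5/2}\eps^{-4}.
\end{equation}
Here $C$ depends only on the constants in the assumptions and in the $\Theta$'s, and
on upper bounds for $\Delta$ and $|\delta_0|$.

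In particular, let the constant in $\mu_0$ be such that $2H_F^2\mu_0^2d\le\eps^2$.
Then, for each $s_{\max}$, the method attains $\E\|\nabla F(\hat\bx)\|^2\le\eps^2$
with $O(d^{5/2}\eps^{-4})$ iterations and $O(d^{9/2}\eps^{-6})$ samples.
\end{theorem}

\paragraph{Remark 1.}
With an arbitrary constant in $\mu_0$, the bound \eqref{eq:main} is $O(\eps^2)$,
which is the conclusion reached in the original proof. The bound there contains the
larger term $H_F^2\mu_0^2(d+6)^3$. Our normalization of $\mu_0$ is therefore weaker
than the one that proof needs in order to reach exactly $\eps^2$.

\paragraph{Remark 2.}
The lemmas also allow a better tuning. Take $\mu_0=\mu_{\min}=\Theta(\eps d^{-1/2})$
with $2H_F^2\mu_0^2d\le\eps^2$, $m_k=\Theta(\eps^{-2})$, $\beta=\eps^2/(Csd^2)$ and
$N=\lceil C^2sd^2\eps^{-4}\rceil$. For large $C$, Lemma~\ref{lem:window} applies with
$v=O(\eps^2)$ and gives $V=O(sd^2)$. Lemma~\ref{lem:descent} then gives
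$\E\|\nabla F(\hat\bx)\|^2\le O(\eps^2/C)+\eps^2/2\le\eps^2$. So for each fixed
window, Algorithm~\ref{alg:one} needs only $O(d^2\eps^{-6})$ samples, which matches
the later methods of Section~2.2.

\section{Method with Two-point Gradient Estimator}
\subsection{Two-point Gradient Estimator}
Let $f_k^\pm$ be the average loss over $m_k$ samples from $D(\bx_k\pm\mu_k\bu_k)$.
The second method of \citet{HT} is \eqref{eq:update} with
\begin{equation}\label{eq:g2}
\bg_k:=\frac{f_k^+(\bx_k+\mu_k\bu_k)-f_k^-(\bx_k-\mu_k\bu_k)}{2\mu_k}\,\bu_k .
\end{equation}

\subsection{Theoretical Results}
The estimator \eqref{eq:g2} is the average of two one-point estimators with
$\delta_k=0$, so no new lemma is needed.
\begin{theorem}[cf.\ {\citealp[Theorem~2]{HT}}]\label{thm:two}
Let Assumptions~\ref{as:var}--\ref{as:smooth} hold. Run \eqref{eq:update} with the
estimator \eqref{eq:g2}, with $\eps$, $m_k$, $\mu_{\min}$ and $\mu_0$ as in
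Theorem~\ref{thm:one}, and with $\beta$ the minimum of the first two terms in
\eqref{eq:beta}. Then, for all $\bx_0\in\R^d$ and $\gamma\in(0,1)$, the conclusions
of Theorem~\ref{thm:one} hold with $s_{\max}$ replaced by $1$ and $\delta_0$ by $0$.
\end{theorem}

\section{Dependence on the Window Size}\label{sec:window}
\citet{HT} state their theorem for any $s_{\max}\in\{1,\dots,T\}$, and $s_{\max}$
does not occur in their final bound. The reason is their Lemma~4, which claims that
\[
\delta_k^2\le2\sum_{i\in I_k}a_{k,i}^2
\Bigl(L_{\bxi}^2\alpha^2\|\bx_k-\by_i\|^2+\frac{\sigma^2}{m_i}\Bigr).
\]
Its proof bounds $(\sum_ia_iz_i)^2$ by $\sum_ia_i^2z_i^2$, whereas Jensen's
inequality gives only $\sum_ia_iz_i^2$. The claim itself also fails. Let $D(\bx)$ be
the point mass at $\bx$ and let $f(\bx,\bxi)=-\|\bx-\bxi\|$, so that $F=0$ and
$L_{\bxi}=\alpha=1$. If the $s$ points $\by_i$ lie at distance $r>0$ from $\bx_k$ and
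all batches have size $m$, the claim reads $r^2\le2(r^2+\sigma^2/m)/s$. This is false
for large $s$.

The next theorem shows that no other argument can give a constant independent of the
window.

\begin{theorem}\label{thm:counter}
For all $\tau,C>0$ there are $s_0$ and $d_0$ with the following property. For each
$d\ge d_0$, there are an instance of \textup{(P)} satisfying
Assumptions~\ref{as:var}--\ref{as:smooth} with $\sigma=\alpha=L_{\bxi}=H_F=1$ and
$L_{\bx}=2$, and initial values with $\Delta\le1$ and $|\delta_0|\le1$, such that
\[
\E\|\nabla F(\hat\bx)\|^2\ge\frac1{256}
\]
whenever Algorithm~\ref{alg:one} is run with $\mu_0=\mu_{\min}=\tau d^{-3/2}$, the
step size \eqref{eq:beta}, any batch size independent of $k$, any $M\ge0$, any
$s_{\max}\ge s_0$ and any $N\le Cd^{5/2}$.
\end{theorem}

\paragraph{Remark 3.}
Fix $\eps<1/16$ and let $\tau$ be any constant multiple of $\eps$. By
Theorem~\ref{thm:counter}, the iteration bound $O(d^{5/2})$ fails as soon as
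$s_{\max}$ tends to infinity with $d$, however slowly. It also fails for
$s_{\max}=T$, since all windows of length at least $T$ produce the same iterates. For
bounded windows, Theorem~\ref{thm:one} applies. At a fixed accuracy, it therefore
covers exactly the windows for which the stated order is true.

\section{Conclusion}
We proved the convergence theorems of \citet{HT} from a descent inequality, a moment
computation and a Lipschitz bound on the error of $c_k$. The proof applies to
arbitrary convex weights and avoids an incorrect lemma in the original analysis. We
also showed that the constant must depend on the window size. We do not claim that
the factor $s_{\max}^2$ is optimal. Finding the best joint dependence on $s_{\max}$
and $\eps$ for the weights \eqref{eq:a} remains open.

\appendix
\section{Proofs}
\subsection{Technical Facts}\label{app:facts}
For $\bu\sim\mathcal N(0,I_d)$ we have $\E\|\bu\|^2=d$ and $\E\|\bu\|^4=d(d+2)$.
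Integration by parts gives $\E[\phi(\bu)\bu]=\E[\nabla\phi(\bu)]$ for every Lipschitz
$C^1$ function $\phi$.

The function $F$ is $L$-Lipschitz (cf.\ \citealp[Lemma~2.1]{jagadeesan}). Indeed, for
any coupling $(\bxi,\bxi')$ of $D(\bx)$ and $D(\bx')$, Assumption~\ref{as:lip} gives
$|F(\bx)-F(\bx')|\le L_{\bx}\|\bx-\bx'\|+L_{\bxi}\E\|\bxi-\bxi'\|$. Take the infimum
over couplings and use Assumption~\ref{as:wass}.

\subsection{Proof of Lemma~\ref{lem:descent}}
\begin{proof}
Smoothness and the inequality
$2\bm p^\top\bm q\ge\|\bm p\|^2-\|\bm p-\bm q\|^2$ give
\begin{align*}
\E_kF(\bx_{k+1})-F(\bx_k)
&\le-\beta\nabla F(\bx_k)^\top\E_k\bg_k+\frac{H_F\beta^2}{2}\E_k\|\bg_k\|^2\\
&\le-\frac\beta2\|\nabla F(\bx_k)\|^2+\frac\beta2B^2+\frac{H_F\beta^2}{2}\E_k\|\bg_k\|^2 .
\end{align*}
Take expectations, sum over $k=0,\dots,T$, use $F(\bx_{T+1})\ge F^*$, and divide by
$\beta N/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}
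\begin{proof}
Let $e_k:=f_k(\by_k)-F(\by_k)$. Given the past and $\bu_k$, it has mean zero and
second moment at most $\sigma^2/m$, by Assumption~\ref{as:var}. We have
\[
\mu_k\bg_k=\bigl(e_k+[F(\by_k)-F(\bx_k)]+\delta_k\bigr)\bu_k .
\]
Only $F(\by_k)$ contributes to the conditional mean, so integration by parts gives
$\E_k\bg_k=\E_k\nabla F(\by_k)$. This vector is within
$H_F\mu_k\E\|\bu_k\|\le H_F\mu_0\sqrt d$ of $\nabla F(\bx_k)$. Since
$|F(\by_k)-F(\bx_k)|\le L\mu_0\|\bu_k\|$, the same decomposition gives
\[
\mu_k^2\,\E_k\|\bg_k\|^2
\le3\Bigl(\frac{\sigma^2}{m}d+L^2\mu_0^2d(d+2)+\delta_k^2d\Bigr)
\le3d(v+\delta_k^2).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:window}}
\begin{proof}
For every realization of the samples, $f_i-F$ is $2L$-Lipschitz and equals $e_i$ at
$\by_i$. Also, $\bx_k-\by_i=-\mu_i\bu_i-\beta\sum_{j=i}^{k-1}\bg_j$ for $i<k$. For
$k\ge1$, the number $c_k$ is a convex combination of the values $f_i(\bx_k)$, so
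\[
|\delta_k|\le\max_{i\in I_k}|f_i(\bx_k)-F(\bx_k)|
\le\max_{i\in I_k}|e_i|+2L\mu_0\max_{i\in I_k}\|\bu_i\|+2L\beta\sum_{i\in I_k}\|\bg_i\| .
\]
Square this, bound each squared maximum by the sum of squares, and apply the
Cauchy--Schwarz inequality to the last sum. As $|I_k|\le s$, we obtain
\[
\E\delta_k^2\le3sv+12L^2\beta^2s\sum_{i\in I_k}\E\|\bg_i\|^2 .
\]
Together with Lemma~\ref{lem:moments}, this shows by induction that each
$\E\|\bg_k\|^2$ is finite. Now average the bound of Lemma~\ref{lem:moments} over $k$.
Each index $i$ lies in at most $s$ windows, so
\[
V\le\frac{3d}{\mu_{\min}^2}\Bigl(v+\frac{\delta_0^2}{N}+3sv+12L^2\beta^2s^2V\Bigr)
\overset{(*)}{\le}\frac{3d}{\mu_{\min}^2}\Bigl(4sv+\frac{\delta_0^2}{N}\Bigr)+\frac V2,
\]
where $(*)$ uses $9Ls\sqrt d\,\beta\le\mu_{\min}$. Subtract $V/2$ from both sides.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}
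\begin{proof}
Let $C\ge1$, $N\ge Cs^2d^{5/2}\eps^{-4}$ and $\eta:=\eps^2/\sqrt C$. The implied
constants below do not depend on $C$, $s$, $d$, $\eps$ or $N$. By \eqref{eq:beta},
\[
\beta\le\frac{\eta}{sd^2},\qquad
\frac1{\beta N}=O\Bigl(\frac dN+\frac{d^{3/4}}{\sqrt N}+\frac{d^2}{\eps N}\Bigr)=O(\eta).
\]
Since $\mu_{\min}=\Theta(\eps d^{-3/2})$, the first inequality shows that
Lemma~\ref{lem:window} applies when $C$ is large. Both $v$ and $1/N$ are
$O(\eps^2d^{-2})$, and $d/\mu_{\min}^2=O(d^4\eps^{-2})$. Hence $V=O(sd^2)$ and
$\beta V=O(\eta)$. Lemmas~\ref{lem:descent} and~\ref{lem:moments} now give
\[
\E\|\nabla F(\hat\bx)\|^2\le O(\eps^2/\sqrt C)+H_F^2\mu_0^2d,
\]
which implies \eqref{eq:main} for large $C$. Each iteration draws
$\Theta(d^2\eps^{-2})$ samples, and the sample complexity follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{proof}
Write $\bg_k=(\bg_k^++\bg_k^-)/2$, where
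\[
\bg_k^\pm:=\frac{f_k^\pm(\bx_k\pm\mu_k\bu_k)-F(\bx_k)}{\mu_k}\,(\pm\bu_k).
\]
Since $-\bu_k$ is also standard Gaussian, both $\bg_k^\pm$ satisfy the bounds of
Lemma~\ref{lem:moments} with $\delta_k=0$. By convexity, so does $\bg_k$. Thus
$V\le3dv/\mu_{\min}^2=O(d^2)$, and the calculation in Appendix~\ref{app:one} applies
with $s=1$.
\end{proof}

\section{Details of the Counterexample}
In the instance below, every old batch underestimates $F(\bx_k)$. The weight of a
batch of age $n$ decays no faster than $1/n$, so old batches dominate a long window.
The resulting steps are long enough to keep the iterates away from the minimizer.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Put $\mu:=\tau d^{-3/2}$, $\rho:=\mu\sqrt d=\tau/d$ and
$\theta:=\beta\sqrt d/\mu=\beta d/\rho$. By \eqref{eq:beta} and $N\le Cd^{5/2}$,
\[
\theta_0:=\min\Bigl(\frac1{60\tau},\frac1{\tau\sqrt C},\frac15\Bigr)\le\theta\le1 .
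\]
Let $K:=8/\sqrt{\theta_0\tau}\ge1$ and $n_0:=\lceil128K^2/\theta_0^2\rceil$, and
choose $s_0$ with $\sum_{n=1}^{s_0}1/n\ge200K^2n_0$. These numbers depend only on
$\tau$ and $C$. The same is true of all implied constants and of all lower bounds on
$d$ below.

\medskip\noindent\emph{The instance.}
Let $D(\bx)$ be the point mass at $\bx\in\R^d$, and let
\[
f(\bx,\bxi):=\tfrac18\sqrt{1+\|\bx\|^2}-\min(\|\bx-\bxi\|,K\rho).
\]
Then $F(\bx)=\frac18\sqrt{1+\|\bx\|^2}$ is $\frac18$-Lipschitz and $\frac18$-smooth,
and the assumptions hold with the stated constants. Take $\|\bx_0\|=2$ and
$c_0:=F(\bx_0)-\rho$. Then $\Delta\le1$, and $\delta_0=\rho\le1$ for large $d$. With
$r_{k,i}:=\|\bx_k-\by_i\|$, we have
\begin{equation}\label{eq:delta}
\delta_k=\sum_{i\in I_k}a_{k,i}\min(r_{k,i},K\rho)\qquad(k\ge1),
\end{equation}
so $0\le\delta_k\le K\rho$ for all $k\ge0$. Moreover,
$\bx_{k+1}=\bx_k-\lambda_k\bu_k$ with
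$\lambda_k:=\beta(F(\by_k)-F(\bx_k)+\delta_k)/\mu$. Let
$\ell_k:=\|\bx_{k+1}-\bx_k\|$.

Let $\mathcal A$ be the event that, for all $k\le T$ and all $i<k$,
\[
\tfrac12\sqrt d\le\|\bu_k\|\le2\sqrt d,\qquad
|\bu_k^\top(\bx_k-\by_i)|\le d^{1/4}r_{k,i}.
\]
For given $k$, the first condition fails with probability $e^{-\Omega(d)}$, by the
Chernoff bound for $\chi^2$ variables. For given $i<k$, the second fails with
probability at most $2e^{-\sqrt d/2}$, because $\bu_k$ is independent of
$\bx_k-\by_i$. There are $O(d^5)$ conditions, so $\Pr(\mathcal A)\ge3/4$ for large
$d$. In Steps 1 and 2 we work on $\mathcal A$.

\medskip\noindent\emph{Step 1: the iterates move away from past sampling points.}
Let $R:=\theta_0d^{1/4}\rho/64$, and take $d$ so large that $R\ge5K\rho\sqrt{s_0}$.
We show by induction on $k$ that $\delta_k\ge\rho/2$ and that $r_{k,i}\ge\rho/2$ for
all $i<k$. This holds for $k=0$. If it holds for $k$, then
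$|F(\by_k)-F(\bx_k)|\le\rho/4\le\delta_k/2$. Hence $\lambda_k>0$ and
\begin{equation}\label{eq:step}
\frac{\theta_0\rho}{8}\le\frac{\theta\delta_k}{4}\le\ell_k\le3K\rho,\qquad
\frac\rho2\le r_{k+1,k}=\ell_k+\mu\|\bu_k\|\le5K\rho .
\end{equation}
For $i<k$, we have
\[
|r_{k+1,i}^2-r_{k,i}^2-\ell_k^2|=2\lambda_k|\bu_k^\top(\bx_k-\by_i)|
\le4d^{-1/4}\ell_kr_{k,i},
\]
and the right side is at most $\ell_k^2/2$ when $r_{k,i}\le R$. Therefore
\begin{equation}\label{eq:grow}
\begin{aligned}
\theta_0^2\rho^2/128\le r_{k+1,i}^2-r_{k,i}^2\le25K^2\rho^2
&\qquad\text{if }r_{k,i}\le R,\\
r_{k+1,i}\ge R-3K\rho\ge K\rho&\qquad\text{if }r_{k,i}>R.
\end{aligned}
\end{equation}
In all cases $r_{k+1,i}\ge\rho/2$, and so $\delta_{k+1}\ge\rho/2$ by
\eqref{eq:delta}. This completes the induction.

By \eqref{eq:grow}, a distance that has reached $K\rho$ never falls below $K\rho$
again. Until then, its square gains at least $\theta_0^2\rho^2/128$ per step. The
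upper bounds in \eqref{eq:step} and \eqref{eq:grow} can be iterated up to age $s_0$,
because $25K^2\rho^2s_0\le R^2$. Thus, for $1\le n\le k$,
\begin{equation}\label{eq:age}
r_{k,k-n}\ge K\rho\quad\text{if }n>n_0,\qquad
r_{k,k-n}^2\le25K^2\rho^2n\quad\text{if }n\le s_0 .
\end{equation}

\medskip\noindent\emph{Step 2: old batches carry at least half of the weight.}
Let $k\ge s_0$, so that $I_k$ contains $k-s_0,\dots,k-1$. Put $b:=M\rho^2/4+1/m$.
Since $r_{k,i}\ge\rho/2$, every $w_{k,i}$ is at most $1/b$. On the other hand,
\eqref{eq:age} gives
\[
\sum_{i\in I_k}w_{k,i}\ge\sum_{n=1}^{s_0}\frac1{100K^2nb}\ge\frac{2n_0}{b}.
\]
Hence the weights $a_{k,i}$ of the $n_0$ most recent batches sum to at most $1/2$. By
\eqref{eq:delta} and \eqref{eq:age}, $\delta_k\ge K\rho/2$. Then \eqref{eq:step}
yields
\begin{equation}\label{eq:long}
\ell_k^2\ge\frac{\theta^2K^2\rho^2}{64}=\frac{\theta^2\rho^2}{\theta_0\tau}
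\ge\frac{\theta\rho^2}{\tau}=\beta\qquad(s_0\le k\le T).
\end{equation}

\medskip\noindent\emph{Step 3: the iterates stay outside the open unit ball.}
Let $Z_k:=2\beta\bx_k^\top\bg_k$ if $\|\bx_k\|\le2$, and $Z_k:=0$ otherwise. Since
$\|\E_k\bg_k\|=\|\E_k\nabla F(\by_k)\|\le1/8$, we have $\E_kZ_k\le\beta$. On the whole
probability space,
\[
|\bx_k^\top\bg_k|\le\bigl(\|\bu_k\|/8+K\sqrt d\bigr)\,|\bx_k^\top\bu_k|,
\]
so $\E Z_k^2=O(\beta^2d)$. As $N\beta^2\le d^{-3/2}$, it follows that
$\sum_{k=0}^T\E Z_k^2=O(d^{-1/2})$. Let $\mathcal B$ be the event that all partial
sums of the martingale differences $Z_k-\E_kZ_k$ lie in $[-\frac14,\frac14]$. By
Doob's maximal inequality, $\Pr(\mathcal B)\ge1-16\sum_k\E Z_k^2\ge3/4$ for large $d$.

Suppose that $\mathcal A\cap\mathcal B$ occurs, and consider any $n\le T$ with
$\|\bx_n\|\le2$. Let $j$ be the least index such that $\|\bx_k\|\le2$ for all
$j\le k\le n$. Either $j=0$ or $\|\bx_{j-1}\|>2$, so $\|\bx_j\|\ge2-3K\rho$. By
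\eqref{eq:long}, for large $d$,
\[
\|\bx_n\|^2=\|\bx_j\|^2+\sum_{k=j}^{n-1}(\ell_k^2-\E_kZ_k)
-\sum_{k=j}^{n-1}(Z_k-\E_kZ_k)
\ge(2-3K\rho)^2-s_0\beta-\frac12\ge1,
\]
because $\rho=\tau/d$ and $\beta\le\tau/d^2$. Thus, with probability at least $1/2$,
every $n\le T$ satisfies $\|\bx_n\|\ge1$ and hence
\[
\|\nabla F(\bx_n)\|^2=\frac{\|\bx_n\|^2}{64(1+\|\bx_n\|^2)}\ge\frac1{128}.
\]
This gives $\E\|\nabla F(\hat\bx)\|^2\ge1/256$.
\end{proof}

\end{document}
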